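# Stability of the functional local linear relative-error estimate for Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional local linear estimate of the relative-error regression is computed with a projection as locating function, but its theory requires a locating function comparable to the semi-metric. We ask whether the estimate that is actually computed converges. For a Gaussian regressor in any separable Banach space, we prove that a local linear fit on $q$ projections inflates the variance by a factor whose mean is at most $Cq$. The constant does not depend on the Gaussian law, the seminorm, the projections or the bandwidth, and the order $q$ is optimal. We also prove a sharp chi-squared bound on the entropy needed to recentre the neighbours of a curve on that curve. Rates of convergence follow for complete and missing responses, with no condition on the local design. For a non-Gaussian regressor, the estimate can tend to $-\infty$ even when the response is a noiseless affine function.

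**Keywords:** Functional data analysis; Local linear estimate; Relative error; Missing at random; Gaussian measure; Waist inequality.

**Subject classifications:** Primary 62G08. Secondary 62R10, 62G20, 60G15.

## 1 Introduction

Consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$, where $X$ belongs to a semi-metric space $(\mathcal F,d)$ and $Y>0$. The predictor with the smallest mean squared relative error is

$$R(x)=\frac{g_1(x)}{g_2(x)},\qquad g_k(x)=\mathbb E[Y^{-k}\mid X=x].$$

Demongeot et al. (2016) estimated this operator by the kernel method. Chahad, Ait-Hennani and Laksaci (2017) gave a local linear version, which Chahad (2019) extended to responses missing at random. Following Barrientos-Marin et al. (2010), they fit $a+b\beta(\cdot,x)$ on the ball $B(x,h)$. Their hypotheses on the locating function $\beta$ include

$$C\,d(u,x)\le|\beta(u,x)|\le C'd(u,x),\qquad h\int_{B(x,h)}\beta(u,x)\,dP_X(u)=o\Big(\int_{B(x,h)}\beta^2(u,x)\,dP_X(u)\Big).\tag{1.1}$$

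In their simulations, however, $\beta(u,x)$ is a linear functional of $u-x$, so it vanishes on a whole hyperplane through $x$. This raises the question studied here. *When $\beta$ is a projection and the regressor is infinite dimensional, is the local linear fit stable, and what does each projection cost?*

For a global regression on $q$ variables, the mean squared Mahalanobis distance of a new point is $q$, because that point has the same law as the data. This argument is lost after localisation. A curve is not distributed like its own neighbours, and the fit may have to extrapolate far beyond them.

Earlier work controls the local design by assumption or by regularisation. Fits on several projections go back to Baíllo and Grané (2009). Berlinet et al. (2011) regularise the local covariance operator. Ferraty and Nagy (2022) assume that a limiting local moment matrix is positive definite. That assumption fails for infinite-dimensional Gaussian regressors in Hilbert space, and so does (1.1) for every continuous $\beta$ (Proposition 1). Azaïs and Fort (2013) found a similar hidden restriction in a common small ball hypothesis.

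The closest result that we know is due to Jirak, Kneip, Meister and Pahl (2025, Lemma 3.1 and Proposition 3.1), who treat local polynomials of any degree. In degree one, they bound the variance inflation by a power of $q$ with exponent larger than $10$. Their Gaussian case requires the Hilbert norm, the uniform kernel and the exact principal components. It also requires a point with bounded standardised scores, and in infinite dimension such points form a null set.

We obtain the optimal order $q$ at a typical curve, for every continuous seminorm and every choice of projections. The proofs use two results from geometry: Letwin's (2026) bound on the third-moment parameter of Eldan (2013), and the waist inequality of Gromov (2003) in its form for odd maps.

Section 2 defines the estimate, and Section 3 contains the main inequalities. Sections 4 and 5 give rates of convergence. Section 6 examines the hypotheses, and Section 7 concludes. The lemmas and propositions are proved in the Appendix.

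## 2 The model and its estimate

We observe $X_i$ and $Z_i=\delta_i/Y_i$. The triples $(X_i,Y_i,\delta_i)$ are i.i.d., and $\delta\in[0,1]$ is independent of $Y$ given $X$. This covers the three situations in Chahad (2019): a complete response ($\delta=1$), a missing response ($\delta=0$), and an outlier obtained by multiplying the response by $100$ ($\delta=1/100$). Put

$$\eta=\sup_x\mathbb E[\delta(1-\delta)\mid X=x].$$

Thus $\eta=0$ for complete data and for data missing at random.

Let $\beta$ take values in $\mathbb R^q$, with $\beta(x,x)=0$, and write $K_i=K(h^{-1}d(X_i,x))$. The estimate is $\widehat R(x)=\widehat a$, where

$$(\widehat a,\widehat b)=\arg\min_{(a,b)\in\mathbb R\times\mathbb R^q}\sum_{i=1}^nK_i\Big(1-Z_i\big(a+\langle b,\beta(X_i,x)\rangle\big)\Big)^2.\tag{2.1}$$

We set $\widehat R(x)=0$ if the minimiser is not unique. For $q=1$ and $\delta\in\{0,1\}$, this is the estimate of Chahad (2019, Chapters 2 and 3).

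Put $p_x(h)=\mathbb E K_1$ and $N_x=np_x(h)$. The *local law* at $x$ is defined by $\mathbb E_x f=\mathbb E[K_1f(X_1)]/p_x(h)$. Let $m(x)$ and $V(x)$ be the mean and the covariance matrix of $\beta=\beta(\cdot,x)$ under this law. We study

$$\rho_h^2(x)=m(x)^{T}V(x)^{-1}m(x),\qquad \Lambda_h(x)=1+\rho_h^2(x),\qquad I_h(x)=\sup_{s\in\mathbb R^q}\big\{-\log\mathbb E_xe^{\langle s,\beta\rangle}\big\}.$$

**Remark 1.**

1) $\Lambda_h(x)$ is the first diagonal entry of the inverse local Gram matrix of $(1,\beta)$. For the uniform kernel and $(Y,\delta)$ independent of $X$, it is the ratio of the asymptotic variances, at fixed $h$, of $\widehat R(x)$ and of the kernel estimate.

2) $I_h(x)$ is the dual expression of the least Kullback–Leibler divergence needed to reweight the neighbours of $x$ so that $\beta$ has mean zero.

## 3 Stability of the local design

Throughout, $C$ denotes a positive constant that may change from line to line, and $\preceq$ is the usual order on symmetric matrices. We assume the following.

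**(H1)** $\mathcal F$ is a separable Banach space, $X$ is a centred Gaussian element with support $\mathcal F$, and $d(u,x)=\|u-x\|$ for a continuous seminorm $\|\cdot\|$.

**(H2)** $\beta(u,x)=\psi(u-x)$, where $\psi:\mathcal F\to\mathbb R^q$ is linear and continuous, and $\psi(X)$ has an invertible covariance matrix.

**(H3)** $K$ is nonincreasing on $[0,\infty)$ with $K(0)=1$. It is positive and log-concave on $[0,1)$ and vanishes on $(1,\infty)$.

Centring and full support are normalisations, obtained by translating $X$ and restricting $\mathcal F$. No relation is assumed between $\psi$, $d$ and the covariance of $X$. In particular, one may use a semi-metric built on second derivatives, a projection of first derivatives and the quadratic kernel, as in Chahad (2019, Chapter 4).

These conditions give $p_x(h)>0$ for every $x$. The local law is absolutely continuous with respect to $P_X$, so $V(x)$ is invertible. We denote the Cameron–Martin space of $X$ by $(\mathcal H,|\cdot|_{\mathcal H})$.

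**Theorem 1.** *Under (H1)–(H3), the following hold for all $h>0$ and $t>0$.*

*(i) $\mathbb E\,\Lambda_h(X)\le e^9q$.*

*(ii) $\mathbb P\big(\rho_h(X)>3+t\big)\le\mathbb P\big(2I_h(X)>t\big)\le\mathbb P(\chi_q^2>t)$.*

*(iii) $\rho_h(x)\le3+|x|_{\mathcal H}^2$ for every $x\in\mathcal H$.*

**Remark 2.**

1) The order in (i) and the last inequality in (ii) are sharp. Let $d$ be built on some principal components of $X$, and let $\psi$ consist of $q$ other ones. Localisation then leaves the law of $\psi(X)$ unchanged. Hence $\rho_h^2(X)=2I_h(X)$ has exactly the $\chi^2_q$ law, for every $h$.

2) The proof of (iii) only uses that the window $u\mapsto K(\|u\|/h)$ is even and log-concave. In the setting of Jirak et al. (2025), integrating out the components beyond the $q$th leaves such a window on $\mathbb R^q$. So $\rho_h(x)\le3+\sum_{j\le q}x_j^2$, where the $x_j$ are the standardised scores. This gives $\Lambda_h(x)=O(q^2)$ at their points as well.

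Theorem 1 rests on four lemmas.

**Lemma 1.** *Under (H1)–(H3), $\rho_h(x)\le3+2I_h(x)$ for all $x\in\mathcal F$, and $2I_h(x)\le|x|^2_{\mathcal H}$ for all $x\in\mathcal H$.*

**Lemma 2.** *It suffices to prove (i) and the last inequality in (ii) when $X$ is a standard Gaussian vector in $\mathbb R^D$, for every $D\ge q$.*

**Lemma 3.** *Assume (H1)–(H3), with $X$ standard Gaussian in $\mathbb R^D$. Then $m$ is odd, and $m$ and $V$ are smooth with bounded first derivatives. At every $x\in\mathbb R^D$ and for every $w\in\mathbb R^q$,*

$$\sum_{j=1}^D\big|V^{-1/2}\big(\partial_jm-(\partial_jV)w\big)\big|^2\le9\,(q+w^TVw).\tag{3.1}$$

*Moreover,*

$$2I_h(x)\le\operatorname{dist}\big(x,\{m=0\}\big)^2,\tag{3.2}$$

*where the distance is Euclidean.*

**Lemma 4.** *Let $X$ be standard Gaussian in $\mathbb R^D$. Let $m$ and $V$ be any smooth maps with bounded first derivatives, with values in $\mathbb R^q$ and in the positive definite $q\times q$ matrices respectively. If $\mathbb E\,m(X)=0$ and (3.1) holds, then*

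$$\mathbb E\big[m(X)^TV(X)^{-1}m(X)\big]\le(e^9-1)q.$$

**Proof of Theorem 1.** Lemmas 2, 3 and 4 give (i). Lemma 1 gives (iii) and the first inequality in (ii).

For the last inequality we use Theorem 4.2 of Akopyan and Karasev (2018). It states that, for a radially symmetric measure on $\mathbb R^D$ and an odd continuous $f:\mathbb R^D\to\mathbb R^q$, the $r$-neighbourhood of $f^{-1}(0)$ has at least the measure of the $r$-neighbourhood of $\mathbb R^{D-q}$. Taking $f=m$ and the standard Gaussian measure gives

$$\mathbb P\big(\operatorname{dist}(X,\{m=0\})^2>t\big)\le\mathbb P(\chi_q^2>t).$$

We conclude by (3.2) and Lemma 2. ∎

## 4 Convergence at a new curve

Let $X_0$ be a copy of $X$ independent of the sample. One further condition is needed.

**(H4)** For all $x$, $\tau(x):=\mathbb E[\delta^2\mid X=x]\,g_2(x)\ge c_1>0$ and $g_4(x)\le c_2<\infty$.

Only four inverse moments are required, and neither $g_1$, $g_2$ nor the observation probability has to be continuous. Since $g_1^2\le g_2$, (H4) gives $0<R\le c_1^{-1/2}$. The regularity of $R$ enters through

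$$B_h(x)=\min_{b\in\mathbb R^q}\Big(\mathbb E_x\big(R-R(x)-\langle b,\beta\rangle\big)^2\Big)^{1/2}.$$

Put $r_n(x)=B_h(x)+\eta+N_x^{-1/2}+q/N_x$.

**Theorem 2.** *Under (H1)–(H4), there is a constant $C$, depending only on $c_1$ and $c_2$, such that for all $n$, $h>0$ and $t>0$,*

$$\mathbb P\Big(|\widehat R(X_0)-R(X_0)|>t\sqrt q\;r_n(X_0),\ \ N_{X_0}\ge tq\Big)\le\frac Ct.$$

**Corollary 1.** *Assume (H1)–(H4) and $\eta=0$. Let $h$, $q$ and $\psi$ depend on $n$, with $N_{X_0}/q^2\to\infty$ in probability. Then*

$$\widehat R(X_0)-R(X_0)=O_{\mathbb P}\Big(\sqrt q\,B_h(X_0)+\sqrt{\frac{q}{n\,p_{X_0}(h)}}\Big).$$

If $R$ is Hölder of order $\alpha$ for $d$, then $B_h\le Ch^\alpha$. Suppose instead that $d$ is the distance of a Hilbert space, that $\psi$ gives the coordinates of an orthogonal projection $\Pi$, and that $\nabla R$ is Lipschitz. Then Taylor's formula gives $B_h(x)\le h\|(\mathrm{Id}-\Pi)\nabla R(x)\|+Ch^2$.

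For the proof, we normalise $\beta$ by its local covariance rather than by $h$. Fix $x$ and put

$$\Phi(u)=\big(1,\ V(x)^{-1/2}(\beta(u,x)-m(x))\big)\in\mathbb R^{q+1},\qquad\Phi_i=\Phi(X_i).$$

Then $\mathbb E_x\Phi\Phi^T=\mathrm{Id}$ and $|\Phi(x)|^2=\Lambda_h(x)$. For any function $\ell=R(x)+\langle b,\beta\rangle$, define

$$\xi_i=Z_i-Z_i^2\ell(X_i),\qquad\widehat G=\frac1{N_x}\sum_{i=1}^nK_iZ_i^2\Phi_i\Phi_i^T,\qquad\widehat S=\frac1{N_x}\sum_{i=1}^nK_i\xi_i\Phi_i.$$

On the event $\Omega_x=\{\widehat G\succeq(c_1/2)\mathrm{Id}\}$, the normal equations of (2.1) give

$$\widehat R(x)-R(x)=\Phi(x)^T\widehat G^{-1}\widehat S.\tag{4.1}$$

In the next two lemmas, $C$ depends only on $c_1$ and $c_2$.

**Lemma 5.** *Under (H1)–(H4), if $N_x\ge Cq$, then $\mathbb P(\Omega_x^c)\le2e^{-N_x/C}$.*

**Lemma 6.** *Under (H1)–(H4), $\mathbb E\big[|\widehat R(x)-R(x)|\mathbf 1_{\Omega_x}\big]\le C\Lambda_h(x)^{1/2}r_n(x)$.*

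**Proof of Theorem 2 and Corollary 1.** We may assume that $t$ exceeds the constant of Lemma 5. Condition on $X_0$, and apply Markov's inequality with the two lemmas. The probability in Theorem 2 is then at most

$$\frac{C\,\mathbb E\Lambda_h(X_0)^{1/2}}{t\sqrt q}+2e^{-t/C}.$$

By Theorem 1(i), this is at most $C/t$. The corollary follows because $q/N_x\le N_x^{-1/2}$ when $N_x\ge q^2$. ∎

## 5 Pointwise almost complete convergence

We now fix $\psi$ and a point $x\in\mathcal H$. As usual, $z_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|z_n|>\lambda u_n)<\infty$ for some $\lambda>0$.

**(H5)** $|R(u)-R(x)|\le Cd(u,x)^\alpha$ for all $u$ and some $\alpha>0$, the response is bounded away from zero, and $N_x/\log n\to\infty$.

**Theorem 3.** *Under (H1)–(H5), if $\eta=0$, then*

$$|\widehat R(x)-R(x)|=O(h^\alpha)+O_{a.co.}\Big(\sqrt{\frac{\log n}{n\,p_x(h)}}\Big).$$

When $K(1)>0$, $p_x(h)$ is comparable to the small ball probability. This is then the rate in Theorems 9 and 11 of Chahad (2019), obtained here for a projection.

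**Lemma 7.** *Under the assumptions of Theorem 3, and with $\ell\equiv R(x)$, we have $|\mathbb E\widehat S|\le Ch^\alpha$ and $|\widehat S-\mathbb E\widehat S|=O_{a.co.}(\sqrt{\log n/N_x})$.*

**Proof of Theorem 3.** Lemma 5 gives $\sum_n\mathbb P(\Omega_x^c)<\infty$. On $\Omega_x$, (4.1) and Theorem 1(iii) give $|\widehat R(x)-R(x)|\le C(4+|x|_{\mathcal H}^2)|\widehat S|$. Lemma 7 completes the proof. ∎

## 6 On the hypotheses

We first check that the usual design conditions exclude the Gaussian case.

**Proposition 1.** *Let $X$ be Gaussian with full support in an infinite-dimensional separable Hilbert space. Let $d$ be the Hilbert distance, and let $x$ be any point.*

*(a) No continuous real function $\beta(\cdot,x)$ satisfies (1.1).*

*(b) For every vector $\theta$, as $h\to0$,*

$$\mathbb E\big[\langle\theta,X-x\rangle^2\mathbf 1_{B(x,h)}(X)\big]=o\Big(\mathbb E\big[\|X-x\|^2\mathbf 1_{B(x,h)}(X)\big]\Big).$$

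By (b), the matrix assumed positive definite in hypothesis (H3) of Ferraty and Nagy (2022, arXiv version) is zero whenever it exists.

Next, Theorems 1 and 2 have no distribution-free version.

**Proposition 2.** *Let $K=\mathbf 1_{[0,1]}$, $q=1$, $\delta\equiv1$ and $0<\varepsilon<1$. In a separable Hilbert space, there exist a bounded regressor $X$, a coordinate functional $\psi$ and a continuous affine $R$, with $Y=R(X)\in[1,3]$, such that the following holds. For every $x$ in a set of probability $1-\varepsilon$, and every sequence $h\to0$ with $np_x(h)\to\infty$,*

$$\widehat R(x)\longrightarrow-\infty\quad\text{in probability.}$$

In this example the kernel estimate has error $O(h)$ as soon as the ball contains one observation. The failure is therefore due to the linear term.

## 7 Conclusion and prospects

For Gaussian regressors, the local linear relative-error estimate based on projections needs neither regularisation nor a condition on the local design. Its mean variance inflation is at most a universal constant times that of a global linear fit. For general regressors it can diverge.

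We have not optimised the constant $e^9$, and we do not claim that the factor $\sqrt q$ in front of the bias is necessary. The bandwidth and the projections must be deterministic or computed from an independent sample. Choosing them from the same sample, proving uniform convergence, and finding the exact variance inflation for higher polynomial degrees are left open.

## 8 Appendix

Write $\kappa(u)=K(\|u\|/h)$. By (H3), this function is even and log-concave. For standard facts on Gaussian measures, see Bogachev (1998). We also use three published results.

**(F1)** (Letwin, 2026, Theorem 1.2.) If $T$ is a log-concave random vector with mean zero and identity covariance, and $M$ is symmetric, then $\operatorname{Var}\langle MT,T\rangle\le8\|M\|_{HS}^2$. As noted there, the choice $M=\mathbb E[\langle\theta,T\rangle TT^T]$ and the Cauchy–Schwarz inequality give

$$\big\|\mathbb E[\langle\theta,T\rangle TT^T]\big\|_{HS}\le\sqrt8\,|\theta|.\tag{8.1}$$

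**(F2)** (Lovász and Vempala, 2007, Section 5.) A real log-concave variable $\zeta$ with mean $0$ and variance $1$ satisfies $\mathbb P(|\zeta|>t)\le e^{1-t}$ for all $t\ge0$.

**(F3)** (Oliveira, 2016, Theorem 1.1.) Let $\Xi_1,\dots,\Xi_n$ be i.i.d. in $\mathbb R^k$, with $\mathbb E\langle v,\Xi_1\rangle^4\le L(\mathbb E\langle v,\Xi_1\rangle^2)^2<\infty$ for all $v$. There is a universal $C_0$ such that, if $s>0$ and $n\ge C_0L(k+s)$, then $n^{-1}\sum_i\Xi_i\Xi_i^T\succeq\frac12\mathbb E\,\Xi_1\Xi_1^T$ with probability at least $1-2e^{-s}$.

Gaussian measures are log-concave, and log-concavity is preserved by log-concave weights and by affine maps. So $\beta$ is log-concave under the local law, and (F2) gives

$$\mathbb E_x|\langle v,\Phi\rangle|^k\le C^kk!\,|v|^k\qquad(k\ge1),\tag{8.2}$$

with a universal $C$.

**Proof of Lemma 1.** Suppose that $\rho=\rho_h(x)>0$, and put $w=V(x)^{-1}m(x)$. Under the local law, $\zeta=\rho-\langle w,\beta\rangle/\rho$ is log-concave with mean $0$ and variance $1$. By (F2), $\mathbb E_xe^{\zeta/2}\le2\sqrt e$. Hence

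$$e^{-I_h(x)}\le\mathbb E_xe^{-\langle w,\beta\rangle/(2\rho)}=e^{-\rho/2}\,\mathbb E_xe^{\zeta/2}\le2\sqrt e\,e^{-\rho/2}.$$

This gives $\rho\le2I_h(x)+1+2\log2\le 2I_h(x)+3$.

Now let $x\in\mathcal H$, and let $\hat x$ be the associated measurable linear functional. The Cameron–Martin formula and the symmetry of $X$ give

$$\mathbb E\big[\kappa(X-x)e^{\langle s,\psi(X-x)\rangle}\big]=e^{-|x|^2_{\mathcal H}/2}\,\mathbb E\big[\kappa(X)\cosh\big(\langle s,\psi(X)\rangle-\hat x(X)\big)\big]\ge e^{-|x|^2_{\mathcal H}/2}p_0(h).$$

By Anderson's inequality, $p_0(h)\ge p_x(h)$. Dividing by $p_x(h)$ proves the second claim. ∎

**Proof of Lemma 2.** If $\mathcal H$ is finite dimensional, this is a change of coordinates. Otherwise, take an orthonormal basis $(e_j)$ of $\mathcal H$. The variables $\hat e_j(X)$ are independent standard normal, and $X^{(D)}=\sum_{j\le D}\hat e_j(X)e_j$ converges to $X$ almost surely. For large $D$, the covariance of $\psi(X^{(D)})$ is invertible. In the coordinates $(e_j)_{j\le D}$, the regressor $X^{(D)}$ is then a standard Gaussian vector satisfying (H1) and (H2). Let $\Lambda^{(D)}$ and $I^{(D)}$ be the quantities of Section 2 for this regressor, evaluated at the point $X^{(D)}$.

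Let $X'$ be an independent copy of $X$. The function $r\mapsto\mathbb P(\|X'-X\|\le r)$ is positive and log-concave on $(0,\infty)$, hence continuous there. So $\|X'-X\|\ne h$ almost surely. Since $K$ is continuous except possibly at $1$,

$$\kappa(X'^{(D)}-X^{(D)})\to\kappa(X'-X)\quad\text{almost surely.}$$

The Gaussian vectors $\psi(X'^{(D)})$ converge almost surely, and each of their exponential moments is bounded in $D$. Integrate over $X'$ and use uniform integrability. For almost every $X$, the normalising constant converges, and so do the local mean, covariance and Laplace transform of $\beta$.

Therefore $\Lambda^{(D)}\to\Lambda_h(X)$ and $I_h(X)\le\liminf I^{(D)}$ almost surely. Fatou's lemma transfers both bounds to the limit. ∎

**Proof of Lemma 3.** Write $\psi(u)=Au$. Under the local law, $U=X-x$ has the log-concave density

$$\kappa(u)\,e^{-|u|^2/2-\langle x,u\rangle-F(x)},\qquad F(x)=\log\int\kappa(u)\,e^{-|u|^2/2-\langle x,u\rangle}\,du.$$

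The function $F$ is smooth and even. Its gradient is $-\mathbb E_xU$, and its Hessian is the local covariance $\Sigma$ of $U$. Up to a constant, $F(x)-|x|^2/2$ equals $\log p_x(h)$, which is concave in $x$ by Prékopa's theorem. Hence

$$0\prec\Sigma\preceq\mathrm{Id}.\tag{8.3}$$

We have $m=-A\nabla F$, which is odd, and $V=A\Sigma A^T$. With $\bar U=U-\mathbb E_xU$, differentiation gives

$$\partial_jm=-\mathbb E_x[\bar U_j\,A\bar U],\qquad\partial_jV=-\mathbb E_x\big[\bar U_j\,(A\bar U)(A\bar U)^T\big].$$

These derivatives are bounded in $x$, by (8.1) and (8.3).

To prove (3.1), put

$$T=\Sigma^{-1/2}\bar U,\qquad O=V^{-1/2}A\Sigma^{1/2},\qquad\theta=\Sigma^{1/2}A^Tw,\qquad M=\mathbb E_x[\langle\theta,T\rangle TT^T].$$

Then $OO^T=\mathrm{Id}_q$ and $|\theta|^2=w^TVw$. The $q\times D$ matrix whose columns are $V^{-1/2}(\partial_jm-(\partial_jV)w)$ equals $O(M-\mathrm{Id})\Sigma^{1/2}$. By (8.3) and (8.1), its Hilbert–Schmidt norm is at most

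$$\|O\|_{HS}+\|M\|_{HS}\le\sqrt q+\sqrt8\,|\theta|\le3\sqrt{q+|\theta|^2}.$$

This is (3.1).

To prove (3.2), let $m(z)=0$, so that $A\nabla F(z)=0$. For every $s\in\mathbb R^q$, the two sides of (8.3) give in turn

$$F(x-A^Ts)\ge F(z)+\langle\nabla F(z),x-z\rangle\ge F(x)-\tfrac12|x-z|^2.$$

Since $\log\mathbb E_xe^{\langle s,\beta\rangle}=F(x-A^Ts)-F(x)$, we obtain $2I_h(x)\le|x-z|^2$. ∎

**Proof of Lemma 4.** We use the martingale interpolation familiar from Gaussian functional inequalities (see Capitaine et al., 1997), applied jointly to $m$ and $V$. The function

$$Q(y,V)=y^TV^{-1}y=\sup_w\{2\langle w,y\rangle-w^TVw\}$$

is jointly convex. For a vector $y'$ and a symmetric matrix $H$, direct differentiation gives

$$\frac12\frac{d^2}{ds^2}\Big|_{s=0}Q(y+sy',V+sH)=Q(y'-HV^{-1}y,\,V).\tag{8.4}$$

Let $(W_t)$ be a standard Brownian motion in $\mathbb R^D$, with filtration $(\mathcal G_t)$. Put

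$$m_t=\mathbb E[m(W_1)\mid\mathcal G_t],\qquad V_t=\mathbb E[V(W_1)\mid\mathcal G_t],\qquad w_t=V_t^{-1}m_t,\qquad Q_t=Q(m_t,V_t).$$

The processes $m_t$ and $V_t$ are Gaussian convolutions of $m$ and $V$, evaluated at $W_t$. They are therefore continuous on $[0,1]$, and $V_t$ is always positive definite. Moreover $dm_t=\sum_jy_{j,t}\,dW_t^j$ and $dV_t=\sum_jH_{j,t}\,dW_t^j$, where

$$y_{j,t}=\mathbb E[\partial_jm(W_1)\mid\mathcal G_t],\qquad H_{j,t}=\mathbb E[\partial_jV(W_1)\mid\mathcal G_t].$$

By Itô's formula and (8.4), the drift of $Q_t$ is $\sum_jQ(y_{j,t}-H_{j,t}w_t,V_t)$. The vector $w_t$ is $\mathcal G_t$-measurable. So the conditional Jensen inequality and (3.1) bound this drift by

$$\mathbb E\Big[\sum_jQ\big(\partial_jm(W_1)-\partial_jV(W_1)w_t,\ V(W_1)\big)\,\Big|\,\mathcal G_t\Big]\le9(q+w_t^TV_tw_t)=9(q+Q_t).$$

Hence $e^{-9t}(q+Q_t)$ is a nonnegative local supermartingale on $[0,1)$, continuous at $t=1$. It starts from $q$, because $m_0=0$. Fatou's lemma gives $e^{-9}(q+\mathbb EQ_1)\le q$, which is the claim. ∎

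**Proof of Lemma 5.** Put $\Xi_i=(K_i/p_x(h))^{1/2}Z_i\Phi_i$, so that $\widehat G=n^{-1}\sum_i\Xi_i\Xi_i^T$. By (H4), (8.2) and $K\le1$,

$$G:=\mathbb E\widehat G=\mathbb E_x[\tau\,\Phi\Phi^T]\succeq c_1\mathrm{Id},\qquad\mathbb E\langle v,\Xi_1\rangle^4\le\frac{C|v|^4}{p_x(h)}.$$

Apply (F3) with $k=q+1$, $L=C/p_x(h)$ and $s$ a sufficiently small multiple of $N_x$. ∎

**Proof of Lemma 6.** Choose $\ell$ to attain the minimum in $B_h(x)$. Since $R$ is bounded, so are $B_h(x)$ and $\mathbb E_x\ell^2$. The function $\ell$ is a linear combination of the coordinates of $\Phi$, so (8.2) gives $\mathbb E_x\ell^4\le C$.

By conditional independence and $g_1=Rg_2$,

$$\mathbb E[\xi\mid X]=\tau(X)\big(R(X)-\ell(X)\big)+\mathbb E[\delta(1-\delta)\mid X]\,g_1(X).$$

Both $\tau$ and $g_1$ are bounded by (H4). The coordinates of $\Phi$ are orthonormal under the local law, so Bessel's inequality gives

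$$|\mathbb E\widehat S|\le C\Big(\big(\mathbb E_x(R-\ell)^2\big)^{1/2}+\eta\Big).\tag{8.5}$$

This bound holds for any choice of $\ell$.

Put $S^\circ=\widehat S-\mathbb E\widehat S$ and $v=G^{-1}\Phi(x)$, so that $|v|\le\Lambda_h(x)^{1/2}/c_1$. We have $\mathbb E[\xi^2\mid X]\le C(1+\ell(X)^2)$ and $\mathbb E[Z^4\mid X]\le c_2$. Independence, the Cauchy–Schwarz inequality and (8.2) then give, for every unit vector $e$,

$$\mathbb E\langle e,S^\circ\rangle^2\le\frac C{N_x},\qquad\mathbb E\langle e,(\widehat G-G)v\rangle^2\le\frac{C|v|^2}{N_x}.$$

Summing over a basis yields $\mathbb E|S^\circ|^2\le Cq/N_x$ and $\mathbb E|(\widehat G-G)v|^2\le Cq|v|^2/N_x$.

On $\Omega_x$, (4.1) can be written as

$$\widehat R(x)-R(x)=\Phi(x)^T\widehat G^{-1}\mathbb E\widehat S+\langle v,S^\circ\rangle+\big\langle(G-\widehat G)v,\ \widehat G^{-1}S^\circ\big\rangle.$$

On this event $\|\widehat G^{-1}\|\le2/c_1$. By (8.5), the first term is at most $C\Lambda_h(x)^{1/2}(B_h(x)+\eta)$ in absolute value. The second has mean absolute value at most $C|v|N_x^{-1/2}$. By the Cauchy–Schwarz inequality, the third has mean absolute value on $\Omega_x$ at most $C|v|q/N_x$. Adding the three bounds proves the lemma. ∎

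**Proof of Lemma 7.** The first claim follows from (8.5) and (H5).

Under (H5), the $\xi_i$ are bounded. By (8.2), every coordinate of $K_i\xi_i\Phi_i/p_x(h)$ has $k$th absolute moment at most $C^kk!\,p_x(h)^{1-k}$ for $k\ge2$. Bernstein's inequality gives, for each coordinate $j$ and $0<u\le1$,

$$\mathbb P\big(|\widehat S_j-\mathbb E\widehat S_j|>u\big)\le2e^{-N_xu^2/C}.$$

Take $u=\lambda\sqrt{\log n/N_x}$, which tends to $0$. The bound is summable in $n$ when $\lambda$ is large enough. ∎

**Proof of Proposition 1.** (a) By the first condition in (1.1), $\beta(\cdot,x)$ has no zero on the connected set $\mathcal F\setminus\{x\}$. It therefore has constant sign there, and

$$0<\int_{B(x,h)}\beta^2\,dP_X\le C'h\,\Big|\int_{B(x,h)}\beta\,dP_X\Big|.$$

This contradicts the second condition.

(b) Fix $j$. In an eigenbasis of the covariance, split $U=X-x$ into its first $j$ coordinates $U'$ and the remainder $U''$. Split $\theta$ in the same way.

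Given $U''$ and the event $\|U\|\le h$, the law of $U'$ is a fixed nondegenerate Gaussian law restricted to a ball centred at $0$ of radius at most $h$. Its density is within a factor $1+o(1)$ of the uniform density on that ball, uniformly in $U''$. By rotation invariance of the uniform law, the conditional mean of $\langle\theta',U'\rangle^2$ is at most $(1+o(1))\|\theta\|^2/j$ times that of $\|U'\|^2$.

Also $\langle\theta'',U''\rangle^2\le\|\theta''\|^2\|U\|^2$. So the ratio of the two expectations in (b) has upper limit at most $2\|\theta\|^2/j+2\|\theta''\|^2$. This tends to $0$ as $j\to\infty$. ∎

**Proof of Proposition 2.** We use a rapidly branching tree with atoms near its nodes. This device goes back to Preiss's counterexamples to the density theorem (see Cérou and Guyader, 2006).

Let $\mathcal F=\mathbb R^2\oplus\ell^2$. Let $\psi$ be the first planar coordinate, and let $R$ be $2$ plus the second. Put $s_k^2=(2/3)^k$ for $k\ge0$.

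*Two-point designs.* For $k\ge1$, choose two points $y_k^\pm$ with distinct abscissas on the circle of radius $s_k/2$ centred at the origin of $\mathbb R^2$. Take their chord so nearly vertical that its line meets the vertical axis below $-k$.

Let $\psi(x)=0$. If the planar components of the neighbours of $x$ take exactly these two values, the fit interpolates the responses and $\widehat R(x)<2-k$. For planar components in the unit disc, the fit is a continuous function of finitely many empirical means of bounded functions, wherever the Gram matrix is invertible. By compactness, there is $\varepsilon_k\in(0,1)$ such that $\widehat R(x)<3-k$ whenever each of $y_k^\pm$ accounts for at least a quarter of the neighbours and the remaining proportion is at most $\varepsilon_k$.

*The law of $X$.* Choose $\pi_k>0$ with $\sum_k\pi_k=\varepsilon$, and integers $J_k\ge2$, such that

$$\sum_{l>k}\pi_l+\frac1{J_{k+1}}\le\frac{\varepsilon_k}{k}\,\pi_k\qquad(k\ge1).\tag{8.6}$$

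Consider words whose $j$th letter lies in $\{1,\dots,J_j\}$, and write $\sigma|j$ for the first $j$ letters of $\sigma$. Index an orthonormal family $(e_\sigma)$ in $\ell^2$ by the finite words. For a finite or infinite word $\sigma$, put

$$z_\sigma=\sum_{1\le j\le|\sigma|}(s_{j-1}^2-s_j^2)^{1/2}e_{\sigma|j}.$$

Draw an infinite word $\omega$ with independent uniform letters. With probability $1-\varepsilon$, set $X=(0,z_\omega)$. For each $k$ and each sign, set $X=(y_k^\pm,z_{\omega|k})$ with probability $\pi_k/2$.

*The neighbours.* Fix $x=(0,z_\omega)$. For small $h$, define $k$ by

$$\tfrac54s_k^2\le h^2<\tfrac54s_{k-1}^2=\tfrac{15}8s_k^2.$$

The squared distance from $x$ to another possible value of $X$ is:

- $\frac54s_l^2$, if its word is $\omega|l$;
- $2s_j^2-\frac34s_l^2\ge\frac32s_j^2$, if its word has length $l$ and leaves $\omega$ after $j<l$ letters;
- $2s_j^2$, if its word is infinite and leaves $\omega$ after $j$ letters.

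So $B(x,h)$ contains the two atoms $(y_k^\pm,z_{\omega|k})$, each of mass $\pi_k/(2J_1\cdots J_k)$. Every other value in the ball has either a finite word strictly extending $\omega|k$, or an infinite word extending $\omega|(k+1)$. By (8.6), these other values have conditional probability at most $\varepsilon_k/k$ given the ball.

As $h\to0$, we have $k\to\infty$. Since $np_x(h)\to\infty$, the number of neighbours tends to infinity in probability. By Markov's inequality, the proportion of other values exceeds $\varepsilon_k$ with probability at most $1/k$. By Chebyshev's inequality, each atom accounts for at least a quarter of the neighbours with probability tending to $1$. Hence $\mathbb P(\widehat R(x)<3-k)\to1$. ∎
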